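# A Sharp Condition-Number Threshold for One-Shot Federated Quantile Regression: Linear versus Quadratic Communication under Random Subsets of Gaussian Features and Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated quantile regression with heterogeneous features, each of $M$ agents holds $n$ observations of a response and of some of the $d$ features. Existing weighted one-shot estimators make every agent upload a matrix. We determine when this is necessary. Suppose that the features are Gaussian with an unknown covariance whose spectrum lies in $[1,\kappa]$, the errors are independent of the features, each agent sees each feature independently with probability $p$, and $M,n\gtrsim d\log N$, where $N=Mn$. The communication needed to estimate the slopes with the pooled mean squared error $O(d/N)$ changes order at
$$\kappa^\star(p)=\frac{1+\sqrt p}{1-\sqrt p}.$$
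If $\kappa<\kappa^\star(p)$, an agent with $d_m$ features need only send $d_m+1$ scalars of $O(\log N)$ bits each, even under Cauchy errors. If $\kappa>\kappa^\star(p)$, every one-shot protocol needs $\Omega(d^2)$ bits per agent as $d\to\infty$, and $O(d^2\log N)$ bits suffice. The lower bound already holds for Gaussian errors, and it extends to every fixed allocation of at most $pd$ features per agent.

## 1 Introduction

Agents in a federation often record different variables. A regression fitted by one agent then absorbs the effects of the variables it lacks, so averaging the local fits is biased. Cheng et al. (2023) remove this bias for least squares by a weighted aggregation. The one-shot weighted ensemble (OSW) estimator of Anonymous (n.d.) carries that approach over to quantile regression. Both methods use a single upload, but its size is quadratic in the local dimension. In OSW, an agent with $d_m$ features sends $d_m^2+2d_m$ scalars, against $d_m$ for plain averaging.

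It is not clear whether this cost belongs to the problem or to the method. The OSW correction uses matrices $T_m$ that depend on the feature covariance. They are treated as given in the OSW theory and are estimated from the agents in its experiments. An unknown covariance has about $d^2/2$ entries, yet the target has only $d$. Moreover, if every agent sees all features and the errors are Gaussian, averaging least squares fits is rate optimal whatever the covariance. We ask how far the quadratic cost can be reduced when features are missing and the covariance must be learned.

### 1.1 Main Contribution

We consider Gaussian features with unknown covariance $I\preceq\Sigma\preceq\kappa I$, errors independent of the features, and random feature sets of density $p$.

1. **Linear messages below the threshold.** For $\kappa<\kappa^\star(p)$ and $M,n\gtrsim d\log N$, we give a one-shot estimator with risk $O(d/N)$ that uploads at most $d_m+1$ scalars per agent. It needs no moments of the errors.
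2. **Quadratic messages above it.** For $\kappa>\kappa^\star(p)$ and $n\ge d$, every one-shot protocol with $B$ bits per agent has risk at least of order $(d/N)\min\{d,\,d^2/B,\,\sqrt{M/d}\}^{\alpha}$, for some $\alpha>0$. Thus, as $d$ and $M/d$ grow, the pooled rate requires $\Omega(d^2)$ bits. No fixed allocation of at most $pd$ features per agent avoids this bound.
3. **The size of the loss.** For fixed $p$, the exponent $\alpha$ can be taken arbitrarily close to $1$ when $\kappa$ is large.

For example, $\kappa^\star(1/2)=3+2\sqrt2\approx5.8$ and $\kappa^\star(0.9)\approx38$.

### 1.2 Related Work

**Heterogeneous structured data.** Cheng et al. (2023) prove local minimax bounds for their estimator, and they also study the random feature sets used here. Risebrow and Berrett (2026) give minimax bounds for regression with blockwise missing covariates when the data are pooled. These bounds, like the variance comparison for OSW, concern statistical accuracy. They do not bound message length from below.

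**Communication lower bounds.** Zhang et al. (2013) and Braverman et al. (2016) obtain bounds linear in $d$ for Gaussian estimation and regression. The closest quadratic bound is that of Arjevani and Shamir (2015), who show that minimizing a sum of quadratics in one round needs $\Omega(d^2)$ bits. We borrow their principle that a sender must describe a matrix if it does not know which vector will multiply it. Their local objectives are adversarial and do not arise by sampling a common population. In our problem every covariance entry is seen by a constant fraction of the agents, and each agent can partly predict the relevant vector. The threshold marks where this partial prediction stops being enough. Our information bounds use the $\chi^2$ method of Acharya et al. (2020) and a Gaussian quantization inequality used by Han et al. (2018).

**Subsampled ensembles.** LeJeune et al. (2020, 2024) show that feature subsampling and sketching act asymptotically as ridge penalties. The second paper also determines how much negative regularization is admissible. Those results need isotropic data or random sketches that are asymptotically free of the matrix. Our correction holds in finite dimension for every covariance in the stated range. It combines the weights of Horvitz and Thompson (1952) with a Neumann series on independent batches, as in Agarwal et al. (2017). Extrapolating from a thinned sample goes back to Good and Toulmin (1956). To our knowledge, the threshold and the bounds on both sides of it are new.

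## 2 Preliminaries

**Quantile regression.** Fix $\tau\in(0,1)$ and consider
$$y=\beta_0+x^\top\beta+\xi,\qquad \mathbb P(\xi\le0\mid x)=\tau. \tag{1}$$
The target is the slope $\beta\in\mathbb R^d$, and the intercept $\beta_0$ is a nuisance parameter. The OSW paper takes $\beta_0=0$. Our upper bounds cover that case for every $\tau$. Our hard instances have $\beta_0=0$ when $\tau=1/2$.

**Heterogeneous structured data.** Agent $m$ has a set $S_m\subseteq[d]$ of size $d_m$ and observes $n$ independent copies of $(x_{S_m},y)$. Samples are independent across agents, and $N=Mn\ge3$. A *$p$-subset* of a finite set contains each element independently with probability $p\in(0,1)$.

**One-shot protocols.** All parties share a random variable $\Xi$, independent of the samples, which includes the feature sets and any random seeds. In a $B$-bit protocol, agent $m$ sends $Y_m\in\{0,1\}^B$, a function of its data and $\Xi$. The server computes $\widehat\beta$ from $(Y_1,\dots,Y_M,\Xi)$. Computation is unrestricted.

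**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and set
$$\lambda=\frac{\kappa+1}{2},\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad A=I-\Sigma/\lambda .$$
Then $\|A\|\le\rho$, and
$$\kappa<\kappa^\star(p)\iff\rho^2<p\iff\frac{(\kappa-1)^2}{4\kappa}<\frac p{1-p}. \tag{2}$$
The same equivalences hold with all three inequalities reversed. Unless stated otherwise, constants $c,C,C_0,\dots$ depend only on $p$ and $\kappa$.

## 3 Methodology

To allow heavy tails, we use a bounded score. Let $v=\mathbb E[x\tanh y]$ and $a=\mathbb E[\operatorname{sech}^2y]$. For Gaussian $x$ and independent $\xi$, Stein's identity gives $v=a\Sigma\beta$, as in Brillinger (1983). Therefore
$$\lambda a\beta=\sum_{l\ge0}A^lv. \tag{3}$$
Under the assumptions of Section 4, $\mathbb P(|y|\le1+\sqrt\kappa)\ge1/4$, so $a\ge a_0:=\frac14\operatorname{sech}^2(1+\sqrt\kappa)$.

Each coordinate of $A^lv$ is a sum over paths of features, and an agent can evaluate the paths that stay in its own set. We weight each such path by the inverse of its probability of being observed. For matrices $A_1,\dots,A_L$, define a vector supported on $S$ by
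$$G_S(A_{1:L},v)_{j_0}=\sum_{l=0}^{L}\ \sum_{j_1,\dots,j_l}\frac{\mathbf 1\{j_0,\dots,j_l\in S\}}{p^{|\{j_0,\dots,j_l\}|}}\,(A_1)_{j_0j_1}\cdots(A_l)_{j_{l-1}j_l}\,v_{j_l}. \tag{4}$$
We write $G_S(A,v)$ when all the matrices equal $A$.

**Algorithm 1 (one-shot path ensemble).** Set $L=\lceil\log N/\log(1/p)\rceil$.

**Step 1: Pilot estimation.** Each agent $m\le M/2$ is assigned the row $i\equiv m\pmod d$. If $i\in S_m$, it sends its sample estimates of $v_i$ and of $(\Sigma_{ij})_{j\in S_m}$. The server averages the reports of each entry to obtain $\bar v$ and $\bar\Sigma$. It takes $\bar A$ to be a nearest matrix to $I-\bar\Sigma/\lambda$, in operator norm, with $\|\bar A\|\le\rho$. If some entry has no report, it sets $\bar A=0$ and $\bar v=0$.

**Step 2: Local estimation.** Each remaining agent uses $\lfloor n/2\rfloor$ observations to form sample means $\widehat v_m$ and $\widehat a_m$. From its other observations it takes disjoint batches of sizes $n_l=\lfloor\frac n8(l^{-2}+L^{-1})\rfloor$, for $1\le l\le L$. With $\widehat\Sigma_l$ the second-moment matrix of batch $l$, it sets $\widehat A_l=I-\widehat\Sigma_l/\lambda$. It sends $\widehat a_m$ and $G_m=G_{S_m}(\widehat A_{1:L},\widehat v_m)$. Only observed entries enter these quantities.

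**Step 3: Aggregation.** With averages taken over the agents of Step 2, the server computes
$$\widehat\gamma=\sum_{l=0}^L\bar A^l\bar v+\operatorname{avg}_m\big[G_m-G_{S_m}(\bar A,\bar v)\big],\qquad \widehat a=\max\{a_0,\operatorname{avg}_m\widehat a_m\}. \tag{5}$$
It returns the projection of $\widehat\gamma/(\lambda\widehat a)$ onto the unit ball.

**Remark 3.1.** Steps 1 and 2 run simultaneously, and each agent sends at most $d_m+1$ scalars. Only the server uses the pilot. It serves as a control variate for the randomness of the feature sets, which could otherwise contribute a variance of order $1/M$.

## 4 Theoretical Properties

We first analyze Algorithm 1, and then show that no protocol with comparable messages attains the same rate above the threshold. All proofs are in the Appendix.

**Assumption 4.1 (Features).** $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $I\preceq\Sigma\preceq\kappa I$ for a known $\kappa>1$.

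**Assumption 4.2 (Signal and errors).** In (1), $\|\beta\|\le1$, the error $\xi$ is independent of $x$ with unknown law, and $\mathbb P(|\beta_0+\xi|\le1)\ge1/2$.

**Assumption 4.3 (Feature sets).** $S_1,\dots,S_M$ are independent $p$-subsets of $[d]$, with $p$ known.

Let $\mathcal P_\kappa$ be the class of laws satisfying Assumptions 4.1 and 4.2. Under Assumption 4.3, define
$$\mathcal R(B)=\inf_{B\text{-bit protocols}}\ \sup_{P\in\mathcal P_\kappa}\mathbb E\|\widehat\beta-\beta\|^2 .$$
The classical minimax bound for Gaussian linear regression gives $\mathcal R(B)\ge cd/N$ for every $B$ when $N\ge d$. That bound holds even with complete, pooled data.

### 4.1 Linear Communication Below the Threshold

**Lemma 4.4 (Dimension-free second moment).** *If $S$ is a $p$-subset of $[d]$, then for any fixed $A_1,\dots,A_L$ and $v$,*
$$\mathbb E\,G_S=\sum_{l=0}^LA_1\cdots A_lv,\qquad\big(\mathbb E\|G_S\|^2\big)^{1/2}\le\sum_{l=0}^Lp^{-(l+1)/2}\|A_1\|\cdots\|A_l\|\,\|v\|.$$

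Each step of a path costs only a factor $p^{-1/2}$, although the same set $S$ is used at every step. The weighted series is therefore stable when $\rho<\sqrt p$.

**Theorem 4.5 (Pooled rate with linear messages).** *Let Assumptions 4.1–4.3 hold with $\kappa<\kappa^\star(p)$. There are constants $C_0,C$ such that, if $\min(M,n)\ge C_0d\log N$, Algorithm 1 satisfies $\mathbb E\|\widehat\beta-\beta\|^2\le Cd/N$. This remains true with $O(\log N)$ bits per scalar.*

**Proposition 4.6 (Quadratic messages always suffice).** *Let Assumptions 4.1–4.3 hold with any $\kappa>1$. There are constants $C_0,C$ such that, if $\min(M,n)\ge C_0d\log N$, then $\mathcal R(B)\le Cd/N$ for $B\ge Cd^2\log N$. If $\Sigma$ is known, $Cd\log N$ bits suffice.*

### 4.2 Quadratic Communication Above the Threshold

**Theorem 4.7 (Lower bound).** *Let $\kappa>\kappa^\star(p)$.*

*(a) There are $c,\alpha>0$ such that, for all $d,M,B\ge1$ and $n\ge d$,*
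$$\mathcal R(B)\ \ge\ c\,\frac dN\,X^{\alpha},\qquad X=\min\Big\{d,\ \frac{d^2}B,\ \sqrt{\frac Md}\Big\}.$$

*(b) The bound holds for every positive $\alpha<1-\frac{2}{\log(1/p)}\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, with $c$ depending also on $\alpha$.*

*(c) Parts (a) and (b) remain true if Assumption 4.3 is replaced by any fixed allocation with $\max_md_m\le pd$.*

*In all three parts, the supremum may be restricted to laws with Gaussian errors.*

For instance, take $M\ge d^3$, $n\ge d$, $N$ polynomial in $d$, and $B=O(d\log N)$. By part (b), for any $\epsilon>0$ and sufficiently large $\kappa$, the risk exceeds the pooled rate by a factor of order at least $d^{1-\epsilon}$.

The proof rests on regression problems in which one direction is correlated with the coefficient vector but is almost unpredictable from a $p$-subset of the features.

**Definition 4.8 (Concealing block).** A *$(K,\Lambda,\varepsilon)$-block with margin $\delta>0$* is a finitely supported random triple $(\Gamma,g,u)$. Here $\Gamma$ is a symmetric $K\times K$ matrix with spectrum in $[1+\delta,\kappa-\delta]$, and $g,u\in\mathbb R^K$ satisfy $\|g\|\le1$ and $\|u\|\le\Lambda$. We require that, for an independent $p$-subset $S$ of $[K]$,
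$$\mathbb E[u^\top\Gamma^{-1}g]=1,\qquad \mathbb E\big\|\mathbb E[u_S\mid S,\Gamma_{SS},g_S]\big\|^2\le\varepsilon .$$
The first condition forces $\Lambda\ge1$.

**Lemma 4.9 (From concealment to communication).** *Suppose that such a block exists, that $M,n\ge d\ge128K\Lambda^2$, and that each $S_m$ is a $p$-subset of $[d]$. The sets may be dependent across agents. Put*
$$\eta=\varepsilon\min\{1,B/d\}+K\Lambda^2B/d^2+\Lambda^2\sqrt{d/M}.$$
*For every $B$-bit protocol there is a Gaussian law in $\mathcal P_\kappa$ under which $\|\widehat\beta-\beta\|^2\ge cd/(N\eta)$ with probability at least $1/3$. The constant $c$ depends only on $\kappa$ and $\delta$.*

**Lemma 4.10 (Concealment above the threshold).** *If $\kappa>\kappa^\star(p)$, there are $\delta>0$, $\vartheta\in(0,1)$ and $C$ such that, for every integer $\ell\ge1$, there is a block with margin $\delta$, with $K,\Lambda\le e^{C\ell}$ and $\varepsilon\le4\kappa^2\vartheta^\ell$.*

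**Corollary 4.11 (The threshold).** *Fix $p$ and $\kappa$, and let Assumptions 4.1–4.3 hold. Let $d\to\infty$ with $\min(M,n)\ge C_0d\log N$. The number of bits per agent needed for $\mathcal R(B)=O(d/N)$ satisfies the following bounds.*

| Range | Necessary | Sufficient |
|---|---|---|
| $1<\kappa<\kappa^\star(p)$ | $\Omega(d)$ | $O(d\log N)$ |
| $\kappa>\kappa^\star(p)$ | $\Omega(d^2)$ | $O(d^2\log N)$ |

The two ranges are separated whenever $\log N=o(d)$.

## 5 Conclusion

Under Assumptions 4.1–4.3 and $M,n\gtrsim d\log N$, the quadratic upload of OSW is unnecessary for the pooled rate when $\kappa<\kappa^\star(p)$. When $\kappa>\kappa^\star(p)$, an upload of that order is necessary up to a logarithmic factor, however many observations each agent holds.

Our upper bounds concern rates and do not match efficiency constants. They also use independent errors, whereas the lower bound applies to any error model that contains independent Gaussian errors of unknown variance. We have not settled the critical case $\kappa=\kappa^\star(p)$, the best exponent $\alpha$, or the logarithmic gap in Corollary 4.11.

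## References

J. Acharya, C. Canonne and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 66, 2020.

N. Agarwal, B. Bullins and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18, 2017.

Anonymous. One-shot weighted ensemble estimation for federated quantile regression: Optimal statistical guarantees under heterogeneous structured data. Manuscript under review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015. arXiv:1506.01900.

R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

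D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1983.

C. Cheng, G. Cheng and J. Duchi. Collaboratively learning linear models with structured missing data. *NeurIPS*, 2023. arXiv:2307.11947.

I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

Y. Han, A. Özgür and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 1952.

D. LeJeune, H. Javadi and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

D. LeJeune, P. Patil, H. Javadi, R. Baraniuk and R. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024. arXiv:2211.03751.

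Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

B. Risebrow and T. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Zhang, J. Duchi, M. Jordan and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.

## A Theoretical Proofs

We use four standard facts, with absolute constants (Vershynin, 2018).

- **(F1)** For a standard Gaussian vector $z$ and a square matrix $Q$, $\mathbb P(|z^\top Qz-\operatorname{tr}Q|>t)\le2\exp(-c\min\{t^2/\|Q\|_F^2,\,t/\|Q\|\})$.
- **(F2)** The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. On such a net, $\|Q\|\le2\max_{s,s'}|s^\top Qs'|$. If $Q$ is symmetric, one may take $s=s'$.
- **(F3)** If $s$ is uniform on the unit sphere of $\mathbb R^k$ and $f$ is $1$-Lipschitz, then $\mathbb P(|f(s)-\mathbb Ef(s)|>t)\le2e^{-ckt^2}$.
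- **(F4)** An $n\times k$ standard Gaussian matrix $Z$ satisfies $\mathbb E\|Z\|^2\le C(n+k)$.

### A.1 Proof of Lemma 4.4

Let $\mathcal H$ be the space of $\mathbb R^d$-valued functions of $S$, with $\|f\|_{\mathcal H}^2=\mathbb E\|f(S)\|^2$. Matrices act on $\mathcal H$ pointwise, and vectors are identified with constant functions. Let $\mathbb E_j$ average over the indicator of $j\in S$, holding the other indicators fixed. Define
$$(\Theta f)_j=p^{-1}\mathbf 1\{j\in S\}\,\mathbb E_jf_j .$$
Since $\mathbb E_jf_j$ is independent of that indicator,
$$\|\Theta f\|_{\mathcal H}^2=p^{-1}\sum_j\mathbb E(\mathbb E_jf_j)^2\le p^{-1}\|f\|_{\mathcal H}^2. \tag{6}$$

Put $w_T=p^{-|T|}\mathbf 1\{T\subseteq S\}$. Then $p^{-1}\mathbf 1\{j\in S\}\,\mathbb E_jw_T=w_{T\cup\{j\}}$, whether or not $j\in T$. Induction on the path length gives
$$G_S(A_{1:L},v)=\sum_{l=0}^L\big(\Theta A_1\Theta A_2\cdots\Theta A_l\Theta v\big)(S). \tag{7}$$
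The second-moment bound follows from (6) and (7). The formula for the mean follows from (4) and $\mathbb Ew_T=1$. ∎

### A.2 Proofs of Theorem 4.5 and Proposition 4.6

**Averaged moments.** Condition on the feature sets. Suppose that each entry of $\bar\Sigma$ and $\bar v$ is an average of sample moments over a fixed collection of at least $k\ge1$ agents, and that $n\ge d$. We claim that
$$\mathbb E\|\bar\Sigma-\Sigma\|^2+\mathbb E\|\bar v-v\|^2\le Cd/(nk). \tag{8}$$
Each entry of $\bar v$ has variance at most $\kappa/(nk)$, which handles the second term.

For the first term, let $\mathcal M_{ij}$ be the collection used for entry $(i,j)$. For unit vectors $s,s'$,
$$s^\top\bar\Sigma s'=\frac1n\sum_{m}\sum_{t\le n}x_{t,m}^\top Q_mx_{t,m},\qquad (Q_m)_{ij}=\frac{s_is_j'\,\mathbf 1\{m\in\mathcal M_{ij}\}}{|\mathcal M_{ij}|}.$$
Here $\sum_m\|Q_m\|_F^2\le1/k$ and $\|Q_m\|\le\|Q_m\|_F\le1/k$. Whitening the features changes these bounds only by constant factors. By (F1) and (F2),
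$$\mathbb P(\|\bar\Sigma-\Sigma\|>t)\le2\cdot81^d\exp(-cnk\min\{t^2,t\}).$$
Integrating this tail, with $nk\ge d$, proves (8).

**Pilot error.** Each row is assigned to at least $M/(4d)$ agents. Some entry is therefore unreported with probability at most $d^2(1-p^2)^{M/(4d)}$, which is at most $1/N$ for large $C_0$. On that event the pilot error is bounded by a constant. Otherwise (8) applies with $k=1$, and passing to $\bar A$ at most doubles the error of $I-\bar\Sigma/\lambda$. Hence
$$\mathbb E\|\bar A-A\|^2+\mathbb E\|\bar v-v\|^2\le Cd/n. \tag{9}$$

**Local error.** Fix an agent of Step 2. For the analysis, define $\widehat A_l$ and $\widehat v$ from the complete feature vectors. This leaves $G_m$ unchanged and makes these quantities independent of $S_m$. For fixed $s\in\mathbb R^d$, the Gaussian fourth-moment formula gives
$$\mathbb E\|(\widehat A_l-A)s\|^2=\frac{\operatorname{tr}(\Sigma)\,s^\top\Sigma s+\|\Sigma s\|^2}{\lambda^2n_l}\le\frac{8d}{n_l}\|s\|^2\le\frac{128\,d}{n}\min\{l^2,L\}\,\|s\|^2. \tag{10}$$
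By (2), we can fix $r\in(\rho/\sqrt p,1)$. For large $C_0$ we have $\rho^2+128dL/n\le pr^2$. Since $\widehat A_l$ is unbiased, (6) and (10) give
$$\mathbb E\|\Theta\widehat A_lf\|_{\mathcal H}^2\le r^2\|f\|_{\mathcal H}^2\quad\text{for every fixed } f\in\mathcal H. \tag{11}$$

Define $f_L=\Theta v$ and $f_{l-1}=\Theta(v+Af_l)$. Define $\widehat f_l$ by the same recursion with $(\widehat v,\widehat A_l)$, and $\bar f_l$ with $(\bar v,\bar A)$. By (7), $f_0$, $\widehat f_0$ and $\bar f_0$ are the corresponding path sums. By (6), $\|f_l\|_{\mathcal H}\le C$ for all $l$.

The function $\widehat f_l$ is independent of $\widehat A_l$, so $\mathbb E\widehat f_0=f_0$. Moreover,
$$\widehat f_{l-1}-f_{l-1}=\Theta(\widehat v-v)+\Theta\widehat A_l(\widehat f_l-f_l)+\Theta(\widehat A_l-A)f_l .$$
Let $e_l^2=\mathbb E\|\widehat f_l-f_l\|_{\mathcal H}^2$. Using (10), (11) and $\mathbb E\|\widehat v-v\|^2\le Cd/n$, we obtain
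$$e_L\le C\sqrt{d/n},\qquad e_{l-1}\le re_l+Cl\sqrt{d/n}.$$
Since $\sum_llr^{l-1}<\infty$, it follows that $e_0^2\le Cd/n$.

The same decomposition, with $\|\Theta\bar A\|\le r$, gives $\|\bar f_0-f_0\|_{\mathcal H}\le C(\|\bar v-v\|+\|\bar A-A\|)$. Combining these bounds with (9),
$$\mathbb E\|G_m-G_{S_m}(\bar A,\bar v)\|^2\le Cd/n. \tag{12}$$

**Aggregation.** Given the pilot, the bracketed terms in (5) are independent, with common mean $\sum_{l\le L}(A^lv-\bar A^l\bar v)$. By (3), (12) and $\rho^{2L}\le p^L\le1/N$,
$$\mathbb E\|\widehat\gamma-\lambda a\beta\|^2\le Cd/N+C\rho^{2L}\le Cd/N.$$
Also $\widehat a\ge a_0$ and $\mathbb E(\widehat a-a)^2\le C/N$. The risk bound now follows from
$$\frac{\widehat\gamma}{\lambda\widehat a}-\beta=\frac{\widehat\gamma-\lambda a\beta}{\lambda\widehat a}+\frac{a-\widehat a}{\widehat a}\,\beta,$$
because projection onto the unit ball cannot increase the error.

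**The quadratic protocol.** For Proposition 4.6, every agent sends its sample estimates of $\Sigma_{S_mS_m}$, $v_{S_m}$ and $a$. By Chernoff's bound, with probability at least $1-1/N$ every pair of features is seen by at least $p^2M/2$ agents. If this fails, the server returns $0$.

Otherwise the server averages entrywise, and (8) bounds the mean squared errors by $Cd/N$. It replaces $\bar\Sigma$ by a nearest symmetric matrix with spectrum in $[1,\kappa]$, which at most doubles the error. It returns the projection of $\bar\Sigma^{-1}\bar v/\widehat a$ onto the unit ball. The risk bound follows from
$$\bar\Sigma^{-1}\bar v-a\beta=\bar\Sigma^{-1}\big[(\bar v-v)+a(\Sigma-\bar\Sigma)\beta\big].$$
If $\Sigma$ is known, the matrices need not be sent.

**Quantization.** In both protocols, round each scalar to a multiple of $N^{-2}$ and clip it to $[-N,N]$. This uses $O(\log N)$ bits per scalar. Rounding changes $\bar\Sigma$, $\bar v$, $\widehat a$ and each $G_m$ by at most $1/N$ in norm, so the bounds above persist. Each message has expected squared length at most $Cd$. Clipping therefore occurs with probability at most $CMd/N^2\le Cd/N$, and on that event the squared error is at most $4$. ∎

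### A.3 Proof of Lemma 4.9

Constants in this proof depend only on $\kappa$ and $\delta$.

**The prior.** Let $J=\lfloor d/(2K)\rfloor\ge d/(4K)$ and $q=d-JK\ge d/2$. Draw independent copies $\omega=(\Gamma_b,g_b,u_b)_{b\le J}$ of the block, and set
$$\Gamma=\operatorname{diag}(\Gamma_b)_b,\qquad g=\frac{(g_b)_b}{4\sqrt J},\qquad u=\frac{(u_b)_b}{\Lambda\sqrt J}.$$
Thus $\|g\|\le1/4$ and $\|u\|\le1$. For a small constant $c_1$, put $H=c_1d\Lambda^2/(N\eta)$. The last term of $\eta$ ensures that
$$nH\le c_1\sqrt{d/M}\le c_1. \tag{13}$$
Independently, draw $h$ uniformly from $\{\pm\sqrt{H/q}\}^q$. Write $x=(z,w)\in\mathbb R^{JK}\times\mathbb R^q$, and let $(x,y)$ be centered Gaussian with
$$\Sigma=\begin{pmatrix}\Gamma&uh^\top\\hu^\top&\lambda I\end{pmatrix},\qquad\mathbb E[xy]=\begin{pmatrix}g\\0\end{pmatrix},\qquad\mathbb Ey^2=1 .$$
If $c_1\le\min\{\delta^2,1/4\}$, the spectrum of $\Sigma$ lies in $[1,\kappa]$. Then $\beta=\Sigma^{-1}\mathbb E[xy]$ has norm at most $1/4$. The residual $y-x^\top\beta$ is independent of $x$ and has variance $\sigma^2\in[15/16,1]$. So the law belongs to $\mathcal P_\kappa$, with $\beta_0$ the $\tau$-quantile of $\mathcal N(0,\sigma^2)$.

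Solving the normal equations gives
$$\beta_w=-\frac{u^\top\Gamma^{-1}g}{\lambda-Hu^\top\Gamma^{-1}u}\,h, \tag{14}$$
where the denominator lies in $(0,\lambda]$. The variables $u_b^\top\Gamma_b^{-1}g_b$ have mean $1$ and are bounded by $\Lambda$. Chebyshev's inequality gives
$$\mathbb P\big(u^\top\Gamma^{-1}g<1/(8\Lambda)\big)\le4\Lambda^2/J\le1/8. \tag{15}$$

**Information in one message.** Fix an agent. Let $S$ and $S'$ index its observed coordinates of $z$ and $w$, and put $V=(\Xi,\Gamma_{SS},g_S)$. Let $P$ be the law of its data given $(\omega,h,\Xi)$, and let $Q$ be the same law with $h=0$. Both $Q$ and the agent's encoder are determined by $V$.

The covariance $C_V$ of $(z_S,y)$ is determined by $V$ and satisfies $C_V\succeq\frac34I$. Let $Z$ and $W$ be the data matrices with rows $C_V^{-1/2}(z_S,y)$ and $w_{S'}/\sqrt\lambda$. Under $Q$, all their entries are independent standard normals. Under $P$, corresponding rows have cross-covariance $h_{S'}\tilde u^\top$, where
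$$\tilde u=\lambda^{-1/2}C_V^{-1/2}(u_S,0).$$
Thus, after rotations, $P$ differs from $Q$ only in one pair of coordinates per row. That pair has correlation $\varrho=\|h_{S'}\|\|\tilde u\|$, and $\varrho^2\le2H$.

Let $\mathcal L=dP/dQ$ and $\mathcal S=h_{S'}^\top W^\top Z\tilde u$. Direct calculation for the bivariate normal gives
$$\mathbb E_Q\mathcal L^2=(1-\varrho^2)^{-n},\qquad \mathbb E_Q\mathcal S=0,\qquad\mathbb E_Q\mathcal S^2=\mathbb E_Q[\mathcal L\mathcal S]=n\varrho^2 .$$
Since $n\varrho^2\le1/2$ and $(1-\varrho^2)^n\ge1-n\varrho^2$,
$$\mathbb E_Q(\mathcal L-1-\mathcal S)^2=(1-\varrho^2)^{-n}-1-n\varrho^2\le8(nH)^2 .$$

Let $Y$ be the message, with laws $P^Y$ and $Q^Y$. Put $F=\mathbb E_Q[W^\top Z\mid Y]$ and $\mathcal I=\mathbb E_Q[F^\top F]$. The matrix $\mathcal I$ is a function of $V$. The likelihood ratio of $Y$ is $\mathbb E_Q[\mathcal L\mid Y]$, so averaging over the signs of $h$ gives
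$$\mathbb E_h\,\chi^2(P^Y\|Q^Y)\le\frac{2H}q\,\tilde u^\top\mathcal I\tilde u+16(nH)^2. \tag{16}$$

We need two bounds on $\mathcal I$. First, Jensen's inequality gives $\|\mathcal I\|\le n|S'|\le nd$.

Second, for any event $E$ of positive probability, a standard Gaussian matrix satisfies $\|\mathbb E[W\mid E]\|_F^2\le2\log(1/\mathbb P(E))$. To see this, take $\theta=\mathbb E[W\mid E]$ in
$$e^{\langle\theta,\mathbb E[W\mid E]\rangle}\le\mathbb E\big[e^{\langle\theta,W\rangle}\mid E\big]\le e^{\|\theta\|_F^2/2}/\mathbb P(E).$$
Condition on $Z$ and apply this inequality to each value of $Y$. The entropy of $Y$ is at most $B\log2$, so Jensen's inequality, (F4) and $n\ge d$ yield
$$\operatorname{tr}\mathcal I\le\mathbb E_Q\big\|\mathbb E_Q[W\mid Z,Y]^\top Z\big\|_F^2\le2B\log2\cdot\mathbb E_Q\|Z\|^2\le CnB .$$
In particular, $\|\mathcal I\|\le Cn\min\{d,B\}$.

The blocks remain independent given $V$. Hence $\operatorname{Cov}(u_S\mid V)$ is block diagonal and has norm at most $1/J$. Definition 4.8 gives $\mathbb E\|\mathbb E[u_S\mid V]\|^2\le\varepsilon/\Lambda^2$. The linear map $u_S\mapsto\tilde u$ is determined by $V$ and has bounded norm. Therefore
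$$\mathbb E[\tilde u^\top\mathcal I\tilde u]\le\mathbb E\Big[\|\mathcal I\|\,\|\mathbb E[\tilde u\mid V]\|^2+\operatorname{tr}(\mathcal I)\,\|\operatorname{Cov}(\tilde u\mid V)\|\Big]\le Cn\Big(\frac{\varepsilon\min\{d,B\}}{\Lambda^2}+\frac{BK}{d}\Big)\le\frac{Cnd\,\eta}{\Lambda^2}. \tag{17}$$

**Combining the agents.** Given $(\omega,h,\Xi)$, the messages are independent. The reference laws $Q^{Y_m}$ do not depend on $h$, and Kullback–Leibler divergence is at most $\chi^2$ divergence. By (13), (16) and (17),
$$I(h;Y_1,\dots,Y_M\mid\omega,\Xi)\le CM\big(nH\eta/\Lambda^2+(nH)^2\big)\le C(c_1+c_1^2)\,d\le q/32$$
for small $c_1$.

Estimate the sign of $h_j$ by the sign of $-\widehat\beta_{w,j}$, breaking ties arbitrarily. Since $h$ is independent of $(\omega,\Xi)$, this estimate has mutual information at most $q/32$ with $h$. By Hoeffding's inequality, an estimate independent of $h$ would make fewer than $q/4$ mistakes with probability at most $e^{-q/8}$. Data processing for this event (Fano's inequality) bounds its actual probability by $(q/32+\log2)/(q/8)$. This is at most $1/2$, because $q\ge64$.

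So with probability at least $3/8$, there are at least $q/4$ mistakes and the event in (15) does not occur. By (14), we then have
$$\|\widehat\beta-\beta\|^2\ge\frac q4\cdot\frac Hq\cdot\frac1{64\Lambda^2\lambda^2}=\frac{cd}{N\eta}.$$
Some law in the support of the prior satisfies the same probability bound. ∎

### A.4 Proof of Lemma 4.10

We start from one fixed regression problem and secretly delete a few of its features. An agent cannot tell a deleted feature from one that it merely failed to observe.

**The fixed problem.** Choose $\delta>0$ such that $\kappa'=(\kappa-\delta)/(1+\delta)>\kappa^\star(p)$, and define
$$\phi(t)=\frac{(\kappa'-1)^2\,t(1-t)}{(1+(\kappa'-1)t)^2},\qquad t_0=\frac1{\kappa'+1}.$$
By (2), $\phi(t_0)=(\kappa'-1)^2/(4\kappa')>p/(1-p)$. So there are $\zeta>0$ and $\vartheta\in(0,1)$ with
$$\phi(t)\ge\mu:=\frac p{(1-p)\vartheta}\qquad\text{whenever }|t-t_0|\le\zeta .$$

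Let $D=C_1\ell$ for a large integer $C_1$. There is an orthogonal projection $\Pi$ on $\mathbb R^D$ such that
$$\|\Pi_{TT}-t_0I\|\le\zeta\qquad\text{for all }T\subseteq[D]\text{ with }|T|\le\ell. \tag{18}$$
This follows from the argument of Baraniuk et al. (2008). Take $\Pi$ uniformly at random of rank $\lfloor t_0D\rfloor$. By (F3), a fixed unit vector $s$ has $|s^\top\Pi s-t_0|>\zeta/2$ with probability at most $2e^{-c\zeta^2D}$. By (F2), it suffices to control at most $\binom D\ell9^\ell\le(9eC_1)^\ell$ vectors. The union bound succeeds for large $C_1$.

Set
$$\Omega=\frac{I+(\kappa'-1)\Pi}{\kappa-\delta},\qquad\Gamma^0=\Omega^{-1}.$$
The eigenvalues of $\Gamma^0$ are $1+\delta$ and $\kappa-\delta$. Since $\Pi_{TT^c}\Pi_{T^cT}=\Pi_{TT}-\Pi_{TT}^2$, (18) gives
$$\Omega_{TT}^{-1}\Omega_{TT^c}\Omega_{T^cT}\Omega_{TT}^{-1}=\phi(\Pi_{TT})\succeq\mu I\qquad(1\le|T|\le\ell). \tag{19}$$

**High-order effects of deletion.** Fix a unit vector $g^0$. For $U\subseteq[D]$, let $b(U)$ equal $(\Gamma^0_{U^cU^c})^{-1}g^0_{U^c}$ on $U^c$ and zero on $U$. Put
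$$\Delta_T=\sum_{U\subseteq T}(-1)^{|U|}b(U).$$
For nonempty $T$ we have two identities.

- If $j\notin T$, then $(\Gamma^0b(U))_j=g_j^0$ for all $U\subseteq T$. Hence $\Gamma^0\Delta_T$ is supported on $T$, and so $(\Delta_T)_{T^c}=\Omega_{T^cT}\Omega_{TT}^{-1}(\Delta_T)_T$.
- If $j\in T$, then $(\Delta_T)_j=(\Delta_{T\setminus\{j\}})_j$, because $b(U)_j=0$ when $j\in U$.

Let $s_i=\sum_{|T|=i}\|(\Delta_T)_{T^c}\|^2$. For $1\le i\le\ell$, these identities and (19) give
$$s_i\ge\mu\sum_{|T|=i}\ \sum_{j\in T}(\Delta_{T\setminus\{j\}})_j^2=\mu s_{i-1}.$$
As $s_0=\|\Omega g^0\|^2\ge\kappa^{-2}$, we conclude that
$$\Psi:=\sum_{|T|=\ell}\|\Delta_T\|^2\ge\mu^\ell/\kappa^2. \tag{20}$$

**The concealed direction.** Draw $U$ from the law $\pi$ that gives mass $1/2$ to $\emptyset$ and spreads the rest uniformly over the nonempty sets of size at most $\ell$. Define
$$u^0(U)=\frac{(-1)^{|U|}}{\pi(U)\Psi}\sum_{T\supseteq U,\ |T|=\ell}\Delta_T .$$
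By Cauchy–Schwarz and (20), $\|u^0(U)\|\le2^{D+1}2^{D/2}\kappa\mu^{-\ell/2}=:\Lambda$, and $\Lambda\le e^{C\ell}$. For any $\mathbb R^D$-valued function $\varphi$,
$$\mathbb E[u^0(U)^\top\varphi(U)]=\frac1\Psi\sum_{|T|=\ell}\Delta_T^\top\sum_{U\subseteq T}(-1)^{|U|}\varphi(U). \tag{21}$$
Taking $\varphi=b$ gives $\mathbb E[u^0(U)^\top b(U)]=1$.

Given $U$, let $O$ be a $p$-subset of $[D]\setminus U$. Let $O_0$ be a $p$-subset of $[D]$. The conditional law of $O$ has density $\prod_{j\in U}\big(\mathbf 1\{j\notin O_0\}/(1-p)\big)$ with respect to the law of $O_0$. Thus, for any $\mathbb R^D$-valued $f$,
$$\sum_{U\subseteq T}(-1)^{|U|}\mathbb E[f(O)\mid U]=\mathbb E[f(O_0)\chi_T],\qquad\chi_T=\prod_{j\in T}\frac{\mathbf 1\{j\in O_0\}-p}{1-p}.$$
The variables $\chi_T$ with $|T|=\ell$ are orthogonal, and each has second moment $(p/(1-p))^\ell=(\mu\vartheta)^\ell$. Apply Cauchy–Schwarz and Bessel's inequality to (21), and then use (20):
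$$\mathbb E[u^0(U)^\top f(O)]\le\kappa\,\vartheta^{\ell/2}\big(\mathbb E\|f(O_0)\|^2\big)^{1/2}. \tag{22}$$

**Hiding the deleted positions.** Take $K>D$, and place the features of $[D]\setminus U$ in $K$ slots by a uniformly random injection. On the occupied slots, let $(\Gamma,g,u)$ copy the entries of $(\Gamma^0,g^0,u^0(U))$. Fill the other slots with dummy features that have variance $\lambda$, are uncorrelated with all other features, and have zero entries in $g$ and $u$.

The spectral and norm conditions of Definition 4.8 hold. Also $u^\top\Gamma^{-1}g=u^0(U)^\top b(U)$, which has mean $1$. It remains to bound $\varepsilon$.

Let $V^+$ reveal the $p$-subset $S$ of slots and, for each slot in $S$, either its label in $[D]$ or the fact that it is a dummy. This refines $(S,\Gamma_{SS},g_S)$, so it suffices to bound $\mathbb E\|\mathbb E[u_S\mid V^+]\|^2$.

Let $O$ be the set of observed labels and $k$ the number of observed dummies. Given $U$, they are independent, $O$ has the law above, and $k\sim\operatorname{Bin}(K-D+|U|,p)$. By symmetry of the slots, $V^+$ given $(U,O,k)$ is uniform over all placements of $O$ and $k$ dummies. This law does not depend on $U$. Hence $\mathbb E[u^0(U)\mid V^+]=f(O,k)$ for a function $f$ with $\|f\|\le\Lambda$. The vector $\mathbb E[u_S\mid V^+]$ consists of distinct coordinates of $f(O,k)$ and zeros. We may therefore take
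$$\varepsilon=\mathbb E\|f(O,k)\|^2=\mathbb E[u^0(U)^\top f(O,k)].$$

Let $k_0\sim\operatorname{Bin}(K-D,p)$ be independent of everything else. By unimodality, adding one trial moves a binomial law in total variation by at most its largest atom. So the conditional law of $k$ is within $C\ell/\sqrt{K-D}$ of the law of $k_0$.

Replace $k$ by $k_0$ in the last expectation, apply (22) conditionally on $k_0$, and use Jensen's inequality. The pair $(O_0,k_0)$ has the law of $(O,k)$ given $U=\emptyset$, an event of probability $1/2$. Thus $\mathbb E\|f(O_0,k_0)\|^2\le2\varepsilon$, and
$$\varepsilon\le\kappa\sqrt{2\vartheta^\ell\varepsilon}+\frac{C\Lambda^2\ell}{\sqrt{K-D}}.$$
Some $K\le e^{C\ell}$ makes the last term at most $\vartheta^\ell$. Then $\varepsilon\le\varepsilon/2+\kappa^2\vartheta^\ell+\vartheta^\ell$, so $\varepsilon\le4\kappa^2\vartheta^\ell$. ∎

### A.5 Proof of Theorem 4.7

When $X$ is below any fixed constant, all three claims follow from the classical bound $cd/N$. We may therefore assume that $X$ is large. In particular, $d$ is large and $M\ge d$. For any block,
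$$\eta\le\varepsilon+2K\Lambda^2/X, \tag{23}$$
and Lemma 4.9 applies whenever $128K\Lambda^2\le X$.

**(a)** The blocks of Lemma 4.10 satisfy $K\Lambda^2\le e^{C_2\ell}$. Take $\ell=\lfloor\log X/(2C_2)\rfloor$, so that $K\Lambda^2\le\sqrt X$. Then (23) gives $\eta\le CX^{-\alpha}$ with
$$\alpha=\min\Big\{\frac12,\ \frac{\log(1/\vartheta)}{2C_2}\Big\}.$$
Lemma 4.9 proves the claim.

**(b)** We use a signed version of the tridiagonal chain of Nesterov (2004). Fix a small $\delta>0$, on which the constants below may depend, and put
$$\kappa'=\frac{\kappa-\delta}{1+\delta},\qquad\nu=\frac{\lambda-1-\delta}2,\qquad r=\frac{\sqrt{\kappa'}+1}{\sqrt{\kappa'}-1}.$$
Then $r+1/r=\lambda/\nu$. Let $\Gamma^0$ be the $K\times K$ tridiagonal matrix with diagonal $\lambda$ and off-diagonal $-\nu$. Its spectrum lies in $[\lambda-2\nu,\lambda+2\nu]=[1+\delta,\kappa-\delta]$. The three-term recurrence for its determinant gives
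$$b:=\big((\Gamma^0)^{-1}\big)_{K1}=\frac{r-r^{-1}}{\nu\,(r^{K+1}-r^{-K-1})}\ge cr^{-K}.$$

Let $\sigma_1=1$, and let $\sigma_2,\dots,\sigma_K$ be independent uniform signs. With $\mathbf e_j$ the standard basis vectors, set
$$\Gamma_{ij}=\sigma_i\sigma_j\Gamma^0_{ij},\qquad g=\mathbf e_1,\qquad u=\sigma_K\mathbf e_K/b .$$
Then $u^\top\Gamma^{-1}g=1$. If $K\notin S$, then $u_S=0$. If some $j<K$ is missing from $S$, flipping all $\sigma_i$ with $i>j$ preserves $(\Gamma_{SS},g_S)$ and negates $u$. Hence $\mathbb E[u_S\mid S,\Gamma_{SS},g_S]=0$ unless $S=[K]$. We obtain a block with $\Lambda=1/b$ and $\varepsilon=p^K\Lambda^2$.

Take $K=\lceil\log X/\log(1/p)\rceil$ and put $s=2\log r/\log(1/p)$. Then $p^K\le1/X$ and $\Lambda^2\le CX^s$. For $\alpha$ as in the statement and small enough $\delta$, we have $s<1-\alpha$. So $128K\Lambda^2\le X$ for large $X$, and (23) gives $\eta\le CX^{s-1}\log X\le CX^{-\alpha}$.

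**(c)** Choose $p'>p$ close enough to $p$ that $\kappa>\kappa^\star(p')$ and, for part (b), that $\alpha$ remains admissible. Consider a protocol for the fixed allocation, with worst-case risk $R_0$ over the Gaussian laws in $\mathcal P_\kappa$.

Include in $\Xi$ a uniform permutation $\varpi$ of $[d]$ and one independent $k\sim\operatorname{Bin}(d,p')$. For each $m$, list $[d]$ with the elements of $S_m$ first. Let $S_m'$ be the image under $\varpi$ of the first $k$ elements of this list. Each $S_m'$ is a $p'$-subset of $[d]$.

When $k\ge pd$, we have $S_m'\supseteq\varpi(S_m)$ for all $m$. Agents holding the sets $S_m'$ can then run the given protocol on the permuted features, and the server can permute the output back. When $k<pd$, the server returns $0$.

The class of laws is invariant under permutations of the features. By Markov's inequality, the new protocol has squared error greater than $10R_0$ with probability at most $1/10+\mathbb P(k<pd)$. This is below $1/3$ for large $d$. Lemma 4.9, which allows dependent feature sets, gives $10R_0\ge cd/(N\eta)$. The blocks of parts (a) and (b), constructed for $p'$, finish the proof. ∎

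### A.6 Proof of Corollary 4.11

Sufficiency is Theorem 4.5 and Proposition 4.6. For necessity, note that $M/d\ge C_0\log N\to\infty$.

If $\kappa>\kappa^\star(p)$ and $\mathcal R(B)=O(d/N)$, Theorem 4.7 forces $X$ to stay bounded. Since $d$ and $M/d$ diverge, this gives $B=\Omega(d^2)$.

For any $\kappa>1$, apply Lemma 4.9 to the deterministic block with $K=1$, $\Gamma=\lambda$, $g=1$ and $u=\lambda$. It has $\eta\le C(B/d+\sqrt{d/M})$, so $\mathcal R(B)=O(d/N)$ forces $B=\Omega(d)$. ∎
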